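# On the Phase Transition of Corrupted Sensing for Arbitrary Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foygel and Mackey, and Zhang, Liu and Lei, located the number of Gaussian measurements at which a convex program separates a signal from its corruption. Their failure bound concerns that program alone. We bound every decoder that offers the same guarantee: exact recovery for most sign patterns of the corruption and for all amplitudes. Let $\epsilon$ be the fraction of clean measurements. For every $m\times n$ matrix, every decoder fails once $n/m$ exceeds $\epsilon^2$. Hence a Gaussian matrix with $\ell_1$ decoding is within a factor $\pi/2$ of optimal at every corruption level. For Gaussian matrices, the exact threshold as $\epsilon\to0$ is $n=(\ln 2)\epsilon^2m$, whereas the convex program stops at $(2/\pi)\epsilon^2m$. For very sparse signals we find the exact Gaussian threshold at every $\epsilon<1/2$.

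## I. Introduction

In corrupted sensing one observes
$$y=\Psi x^\star+v^\star, \tag{1}$$
where $\Psi\in\mathbb R^{m\times n}$ is known, $x^\star$ is the signal and $v^\star$ is the corruption. The model describes occluded images, faulty sensors and error correction over the reals [2], [5].

Given convex functions $f$ and $g$ that promote the two structures, a standard decoder is
$$\min g(v)\quad\text{s.t. } y=\Psi x+v,\quad f(x)\le f(x^\star). \tag{2}$$
For Gaussian $\Psi$, Foygel and Mackey [2] proved that (2) succeeds when $m$ exceeds the sum of the squared Gaussian widths of two tangent cones. Zhang, Liu and Lei [1] proved that it fails below this sum. Sun, Cui and Liu [3] treated the penalized program.

Take $f=0$ and $g=\|\cdot\|_1$, with a fraction $\epsilon$ of clean measurements. The threshold is then $n/m=R_1(\epsilon)$, where [4]
$$R_1(\epsilon)=\max_{\lambda\ge0}\Big\{\epsilon\big[1-\mathbb E(|g_0|-\lambda)_+^2\big]-(1-\epsilon)\lambda^2\Big\},\qquad g_0\sim N(0,1).$$
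Dropping the positive part shows that $R_1(\epsilon)\ge\frac2\pi\epsilon^2$, with asymptotic equality as $\epsilon\to0$.

The tangent cone depends only on the sign pattern of $v^\star$. So for most patterns the program corrects *all* amplitudes, even amplitudes chosen by someone who has seen $\Psi$. This is the meaning of the weak threshold in [6]. The results above do not say whether another decoder, or another matrix, could give this guarantee with far fewer measurements. Counting dimensions only gives $n/m\le\epsilon$.

This paper shows that the quadratic law is unavoidable. We prove a failure bound for all matrices and decoders, and we determine the optimal threshold for Gaussian matrices in two regimes.

## II. Preliminaries

A *pattern* is a vector $\sigma\in\{0,\pm1\}^m$. Its cone is $K_\sigma=\{v: v_i\in\sigma_i[0,\infty)\text{ for all }i\}$. Under the law $\mu_\epsilon$, the $\sigma_i$ are independent, equal to $0$ with probability $\epsilon$, and equal to each of $\pm1$ with probability $(1-\epsilon)/2$.

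Fix a signal class $\mathcal X\subset\mathbb R^n$. A *decoder* is any map $\mathsf D:\mathbb R^m\to\mathbb R^n$, possibly depending on $\Psi$. It *corrects* $\sigma$ if $\mathsf D(\Psi x+v)=x$ for all $x\in\mathcal X$ and $v\in K_\sigma$. We study
$$p^\star(\Psi)=\max_{\mathsf D}\ \mu_\epsilon\{\sigma:\mathsf D\text{ corrects }\sigma\}.$$

We write $\omega(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$ for the Gaussian width, where $g$ is standard Gaussian. We write $D(\cdot\|\cdot)$ for the binary relative entropy in nats.

We also need the Mills ratio $u(t)=e^{t^2/2}\int_{|t|}^\infty e^{-x^2/2}dx$. It satisfies
$$0<u\le\sqrt{\pi/2},\qquad |u'|\le1,\qquad tu(t)-u'(t)=\operatorname{sgn}t. \tag{3}$$
Expand $\operatorname{sgn}=\sum_kc_kh_k$ in orthonormal Hermite polynomials, so that $\sum_k c_k^2q^k=\frac2\pi\arcsin q$. By (3), $u=\sum_kc_kk^{-1/2}h_{k-1}$. Therefore
$$\mathbb Eu(g_0)^2=\frac2\pi\int_0^1\frac{\arcsin q}{q}\,dq=\ln2. \tag{4}$$

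## III. Main Results

**Theorem 1 (Failure for every matrix and decoder).** *Let $\Psi$ be any real $m\times n$ matrix and let $0<\epsilon<1$. Suppose $\mathcal X-\mathcal X$ contains a subspace of dimension $n_0$, with $\epsilon^2m\le n_0\le m$. Then*
$$p^\star(\Psi)\le2\exp\Big(-\frac m2D\big(n_0/m\,\|\,\epsilon^2\big)\Big).$$
*In particular, if $\epsilon\sqrt m\le\sqrt{n_0}-t$ with $t\ge0$, every decoder fails with probability at least $1-2e^{-t^2}$.*

**Theorem 2 (Exact Gaussian threshold for dense corruption).** *Let $\Psi$ have i.i.d. standard Gaussian entries and let $\mathcal X=\mathbb R^n$. For every $\eta\in(0,1)$ there is $\epsilon_0>0$ such that the following holds for each fixed $\epsilon\in(0,\epsilon_0)$ as $m\to\infty$.*

*(a) If $n\le(1-\eta)(\ln2)\epsilon^2m$, then $\mathbb Ep^\star(\Psi)\to1$.*

*(b) If $n\ge(1+\eta)(\ln2)\epsilon^2m$, then $\mathbb Ep^\star(\Psi)\to0$.*

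**Theorem 3 (Exact Gaussian threshold for sparse signals).** *Let $\Psi$ have i.i.d. standard Gaussian entries and let $\mathcal X$ be the set of $k$-sparse vectors. Fix $\epsilon\in(0,1/2)$ and $\eta\in(0,1)$, and let $n\to\infty$ with $\ln k=o(\ln n)$. Put*
$$I(\epsilon)=\tfrac12(1-2\epsilon)\ln(1-2\epsilon)-(1-\epsilon)\ln(1-\epsilon).$$

*(a) If $mI(\epsilon)\ge(1+\eta)2k\ln n$, then $\mathbb Ep^\star(\Psi)\to1$.*

*(b) If $mI(\epsilon)\le(1-\eta)2k\ln n$, then $\limsup\mathbb Ep^\star(\Psi)\le1/2$.*

*Proofs.* See Appendix A.

**Remark 1 (How good is the convex program?).** Since $R_1(\epsilon)\ge\frac2\pi\epsilon^2$, no matrix and decoder can raise the rate $n/m$ of [1], [2] by more than a factor $\pi/2$. For Gaussian matrices and $\epsilon\to0$, the best possible gain is exactly $\frac\pi2\ln2\approx1.089$.

Theorem 3 shows that for Gaussian matrices the factor $\ln n$ is necessary for every decoder once most measurements are corrupted. For $\epsilon>1/2$ it is not, since the sparsest fit works when $(2\epsilon-1)m$ exceeds $2k$.

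**Remark 2 (Sharpness at low corruption).** Put $\rho=1-\epsilon$ and $d=m-n$. Let the range of $\Psi$ be the kernel of a $d\times m$ Vandermonde matrix with increasing nodes, as in [7]. Every nonzero vector in this kernel has an alternating subsequence of length $d+1$.

Let $\phi(\sigma)$ be the sum of $\lceil l/2\rceil$ over the lengths $l$ of the maximal runs of equal nonzero entries of $\sigma$. A vector in $K_\sigma-K_{\sigma'}$ has no alternating subsequence longer than $\phi(\sigma)+\phi(\sigma')$. By Lemma 1 below, all patterns with $\phi\le d/2$ can be corrected together. Since $\phi/m\to2\rho/(2+\rho)$, every rate below
$$\frac{2-3\rho}{2+\rho}=\epsilon^2-\frac{\rho^3}{2+\rho}$$
is achievable. So Theorem 1 is sharp up to a term of third order in $\rho$.

**Remark 3 (Other corruption models).** If the amplitudes are independent of $\Psi$, the limit is given by dimension counting [8]. In that model a quadratic dependence on $\epsilon$ is supported by statistical-query lower bounds [9]. If the support is adversarial too, $\ell_1$ decoding breaks down at a corruption fraction of $0.239$ [10]. Adaptive contamination of noisy responses is studied in [11].

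Our model lies in between. It is semirandom in the spirit of [12], and our lower bounds involve no computational restriction.

**Remark 4 (Origin of the methods).** Theorem 1 adapts Stanley's proof of the upper bound theorem, whose centrally symmetric version is due to Adin and Stanley (see [13]). Using Lefschetz elements to bound embedded complexes is an idea of Kalai, realized by Adiprasito [14]. The decoder in Theorem 2(a) is a weighted relative of regression depth [18]. Theorem 2(b) uses the planting argument of [19], and Theorem 3(b) uses a soft-covering estimate in the style of [20].

## IV. Numerical Comparison

The table evaluates the formulas above for the rate $n/m$. It is not a simulation.

| Clean fraction $\epsilon$ | Gaussian with $\ell_1$ | Remark 2 | Upper limit, Theorem 1 | Dimension count |
|---|---|---|---|---|
| 0.9 | 0.671 | 0.8095 | 0.81 | 0.9 |
| 0.5 | 0.169 | 0.2 | 0.25 | 0.5 |
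| 0.1 | 0.0064 | – | 0.01 | 0.1 |

## V. Conclusion

The quadratic law behind the phase transition of [1], [2] holds for every matrix and every decoder with the same guarantee. For Gaussian matrices we found the optimal constant for dense corruption and for very sparse signals.

Several questions remain open. We have not determined the best matrix, or the Gaussian threshold for unstructured signals at intermediate $\epsilon$. Theorem 3(b) bounds the success probability only by $1/2$. The decoders in Theorems 2(a) and 3(a) are not known to be efficient.

## Appendix A: Proof of Main Results

### A. Condition for failure

Call $\sigma,\sigma'$ *confusable* if $\Psi a\in K_\sigma-K_{\sigma'}$ for some nonzero $a\in\mathcal X-\mathcal X$. We allow $\sigma=\sigma'$.

**Lemma 1.** *Some decoder corrects every member of a family $\mathcal F$ if and only if $\mathcal F$ contains no confusable pair. Moreover, $z\in K_\sigma-K_{\sigma'}$ if and only if*
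$$\sigma_i=\operatorname{sgn}z_i\quad\text{or}\quad\sigma_i'=-\operatorname{sgn}z_i\qquad\text{whenever }z_i\ne0. \tag{5}$$

*Proof.* A decoder exists exactly when $\Psi x+v=\Psi x'+v'$ forces $x=x'$ for all admissible signals and corruptions. Condition (5) is checked one coordinate at a time. ∎

### B. Other tools

For a simplicial complex $\Delta$, let $\Bbbk[\Delta]$ be its Stanley–Reisner ring. Its Hilbert series is $\sum_{F\in\Delta}(q/(1-q))^{|F|}$.

**Lemma 2.** *(i) [17] Every finite simplicial fan in $\mathbb R^d$ is a subfan of a complete simplicial fan.*

*(ii) (Hard Lefschetz for spheres [14]–[16].) Let $\Sigma$ be a simplicial $(d-1)$-sphere and let $\Bbbk$ be an infinite field of characteristic $2$. For generic linear forms $\theta_1,\dots,\theta_d,\ell$, the ring $\Bbbk[\Sigma]/(\theta_1,\dots,\theta_d)$ vanishes above degree $d$. Multiplication by $\ell^{d-2j}$ maps its degree $j$ part onto its degree $d-j$ part, for all $j\le d/2$.*

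**Lemma 3 (Gordon [21]).** *Let $\Psi\in\mathbb R^{m\times n}$, $g\in\mathbb R^m$ and $h\in\mathbb R^n$ be independent and standard Gaussian.*

*(i) For closed $T\subset\mathbb R^m$,*
$$\mathbb P\{\Psi a\in T\text{ for some unit }a\}\le2\,\mathbb P\{\operatorname{dist}(g,T)\le\|h\|\}.$$

*(ii) For closed $T\subset S^{n-1}$ with $\omega(T)\le\sqrt{m-1}$,*
$$\mathbb P\{\ker\Psi\cap T\ne\emptyset\}\le e^{-(\sqrt{m-1}-\omega(T))^2/2}.$$

Part (i) is Gordon's min–max comparison applied to $\min_{\|a\|=1,\,z\in T}\max_{\|r\|=1}\langle r,\Psi a-z\rangle$.

**Lemma 4 (Meyer's inequality [22, Sec. 1.5]).** *Let $\psi$ be standard Gaussian in $\mathbb R^n$, let $V:\mathbb R^n\to\mathbb R^n$ be Lipschitz, and let $1<p<\infty$. With $C_p$ independent of $n$,*
$$\big\|\langle\psi,V\rangle-\operatorname{div}V\big\|_{L^p}\le C_p\big\|\,\|V\|+\|\nabla V\|_F\big\|_{L^p}.$$

The next lemma is the main step towards Theorem 2(b). Call $z\in\mathbb R^m$ *regular* if it has no zero entry and
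$$\sum_iz_i^4\le4m,\qquad\sum_i\mathbb E\big(g_0-|z_i|/\epsilon^3\big)_+^2\le\epsilon^3m.$$
A standard Gaussian vector is regular with probability tending to one. Indeed, the terms of the second sum have mean at most $2\epsilon^3/(3\pi)$.

**Lemma 5.** *Fix $\eta>0$. For each sufficiently small $\epsilon$ and all large $m$, there are $n_1\le(1+\eta)(\ln2)\epsilon^2m$ and a set $\mathcal G\subset\mathbb R^{m\times n_1}$ of Gaussian measure at least $1/8$ with the following property.*

*For each $\Psi_0\in\mathcal G$ there is a random triple $(a,\sigma,\sigma')$, with $\|a\|=1$ and with $\sigma,\sigma'$ each of law $\mu_\epsilon$, such that with probability at least $3/4$ the vector $z=\Psi_0a$ is regular and (5) fails for at most $\epsilon^{20}m$ indices.*

*Proof.* See Appendix B.

### C. Proof of Theorem 1

By Lemma 1 we may restrict $\Psi$ to the subspace and assume $\mathcal X=\mathbb R^n$ with $n=n_0$. Let $\mathcal F\neq\emptyset$ be the set of patterns that a given decoder corrects. Then $\Psi$ is injective, and $\mathcal F$ is closed under replacing entries by zero. So $\mathcal F$ is a subcomplex $\Delta$ of the boundary complex $\Diamond$ of the $m$-dimensional cross-polytope.

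Put $d=m-n$. If $d=0$, then $\mathcal F=\{0\}$ has measure $\epsilon^m$ and the bound holds. Otherwise choose $A\in\mathbb R^{d\times m}$ whose kernel is the range of $\Psi$. By Lemma 1, $A$ is injective on $\bigcup_{\sigma\in\mathcal F}K_\sigma$. The cones $AK_\sigma$ therefore form a simplicial fan. By Lemma 2(i), $\Delta$ is a subcomplex of a simplicial $(d-1)$-sphere $\Sigma$.

Choose generic linear forms $\theta_1,\dots,\theta_d,\ell$ in the variables indexed by the vertices of $\Diamond$ and the new vertices of $\Sigma$. Let $a_j$ be the dimension of the degree $j$ part of $\Bbbk[\Delta]/(\theta)$. This ring is a quotient of two rings, and each gives a bound.

First, $\Bbbk[\Diamond]$ is a complete intersection of dimension $m$, with Hilbert series $((1+q)/(1-q))^m$. The forms $\theta$ are a regular sequence on it. Hence $a_j\le b_j$, where
$$b(q):=\sum_jb_jq^j=\frac{(1+q)^m}{(1-q)^n}.$$
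Second, surjectivity passes to quotients of $\Bbbk[\Sigma]/(\theta)$. So Lemma 2(ii) gives $a_j=0$ for $j>d$, and $a_{d-j}\le a_j$ for $j\le d/2$.

Lifts of a homogeneous basis of $\Bbbk[\Delta]/(\theta)$ generate $\Bbbk[\Delta]$ as a module over $\Bbbk[\theta]$. Thus, for $0<q<1$,
$$\sum_{F\in\Delta}\Big(\frac q{1-q}\Big)^{|F|}\le\frac{\sum_ja_jq^j}{(1-q)^d}\le\frac{2\sum_{j\le d/2}b_jq^j}{(1-q)^d}.$$
Take $q=(1-\epsilon)/(1+\epsilon)$. The left side equals $\epsilon^{-m}\mu_\epsilon(\mathcal F)$, and $\epsilon^{-m}=b(q)/(1-q)^d$. For $0<p\le q$ and $j\le d/2$ we have $q^j\le p^j(q/p)^{d/2}$. Therefore
$$\mu_\epsilon(\mathcal F)\le2\,\frac{p^{-d/2}b(p)}{q^{-d/2}b(q)},\qquad q^{-d/2}b(q)=2^d\epsilon^{-n}(1-\epsilon^2)^{-d/2}.$$
Choose $p=(1-\epsilon')/(1+\epsilon')$ with $\epsilon'=\sqrt{n/m}\ge\epsilon$. The ratio becomes $\exp(-\frac m2D(\epsilon'^2\|\epsilon^2))$, as claimed.

Finally, with $r=\epsilon'/\epsilon\ge1$,
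$$D(\epsilon'^2\|\epsilon^2)\ge\epsilon^2(2r^2\ln r-r^2+1)\ge2\epsilon^2(r-1)^2.$$
This gives the second statement. ∎

### D. Proof of Theorem 2(a)

Let $w(t)=\epsilon\int_0^tu$. Define $U(t,\pm1)=\pm w(t)$ and $U(t,0)=-|w(t)|$. Let $\mathcal F$ consist of the patterns with
$$\sum_iU((\Psi a)_i,\sigma_i)<0\quad\text{for every unit vector }a.$$
Condition (5) implies $U(z_i,\sigma_i)+U(-z_i,\sigma'_i)\ge0$ for every $i$. So $\mathcal F$ contains no confusable pair.

Condition on $\sigma$ and apply Lemma 3(i) to $T=\{z:\sum_iU(z_i,\sigma_i)\ge0\}$. We have
$$\operatorname{dist}^2(g,T)\ge\sum_i\min_t\big[(t-g_i)^2-2U(t,\sigma_i)\big].$$
Since $|w''|\le\epsilon$, a term with $\sigma_i=\pm1$ is at least $-2\sigma_iw(g_i)-w'(g_i)^2/(1-\epsilon)$. A term with $\sigma_i=0$ is at least $2|w(g_i)|-\pi\epsilon^2/2$.

By (3), (4) and integration by parts, $\mathbb E|w|=\mathbb E[uw']=\epsilon\ln2$ and $\mathbb Ew'^2=\epsilon^2\ln2$. The terms are i.i.d. over $(g_i,\sigma_i)$, with mean at least
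$$(\ln2)\epsilon^2-\pi\epsilon^3/2.$$
For small $\epsilon$ this exceeds $n/m$ by a fixed amount. The law of large numbers gives $\mathbb P\{\sigma\notin\mathcal F\}\to0$. ∎

### E. Proof of Theorem 2(b)

Apply Lemma 5 with $\eta/2$, and split $\Psi=[\Psi_1\ \Psi_2]$ into $n_1$ and $n_2\ge\eta(\ln2)\epsilon^2m/2$ columns. By Gaussian concentration, with probability $1-o(1)$ there is $\Psi_0\in\mathcal G$ with $\|\Psi_1-\Psi_0\|_F\le m^{1/4}$. Fix such $\Psi_1$ and $\Psi_0$. Draw the triple of Lemma 5 independently of $\Psi_2$.

**Repairing the exceptional indices.** Suppose $z=\Psi_0a$ is regular, and put $s=\operatorname{sgn}z$. For $B\subset[m]$ with $|B|\le3\epsilon^{20}m$, let
$$\mathcal C_B=\{x:s_ix_i\ge0\text{ for }i\notin B,\ x_i=0\text{ for }i\in B\}.$$
If $\Psi_1a+\operatorname{range}\Psi_2$ misses $\mathcal C_B$, then by Farkas' lemma $\ker\Psi_2^T$ meets
$$Y=\{y\in S^{m-1}:s_iy_i\ge0\text{ for }i\notin B,\ \langle y,\Psi_1a\rangle\le0\}.$$
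For $y\in Y$ we have $\langle g,y\rangle\le\langle g-\Psi_1a/\epsilon^3,y\rangle$. Consequently
$$\omega(Y)\le\Big(\epsilon^3m+|B|+\epsilon^{-6}\sum_{i\in B}z_i^2\Big)^{1/2}+\epsilon^{-3}m^{1/4}\le2\sqrt{\epsilon^3m}.$$
Here we used $\sum_{i\in B}z_i^2\le\sqrt{4m|B|}\le4\epsilon^{10}m$.

By Lemma 3(ii), a miss has probability at most $e^{-n_2/4}$. There are at most $e^{\epsilon^{19}m}$ sets $B$, so with probability $1-o(1)$ none of them is missed.

By Fubini's theorem and Markov's inequality, the following holds for all $\Psi_2$ outside a set of probability $o(1)$. With probability at least $1/2$, the triple satisfies the conclusion of Lemma 5 and no $B$ is missed.

**Finding a confusable pair.** Fix such a $\Psi_2$, and let $\mathcal F$ be any family with $\mu_\epsilon(\mathcal F)\ge e^{-\epsilon^{40}m/2}$. By the bounded differences inequality, with probability $1-o(1)$ both $\sigma$ and $\sigma'$ are within Hamming distance $\epsilon^{20}m$ of members $\tilde\sigma,\tilde\sigma'$ of $\mathcal F$.

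Take an outcome for which all these events hold. Let $B$ contain the indices where (5) fails or where either pattern was changed. Some $\Psi_1a+\Psi_2a_2$ lies in $\mathcal C_B$, and it satisfies (5) for $\tilde\sigma,\tilde\sigma'$. Since $a\ne0$, this pair is confusable.

Hence $p^\star(\Psi)\le e^{-\epsilon^{40}m/2}$ with probability $1-o(1)$. ∎

### F. Proof of Theorem 3

Write $\rho=1-\epsilon$, and note that $I(\epsilon)=\rho D(\frac1{2\rho}\|\frac12)$.

**Part (a).** Almost surely, $z=\Psi a$ has fewer than $2k$ zero entries for every nonzero $2k$-sparse $a$. Let $\mathcal F$ consist of the patterns with $\#\{i:\sigma_iz_i>0\}\le m/2-k$ for all such $z$. By (5), $\mathcal F$ contains no confusable pair.

It suffices to test vectors $z$ without zero entries, since we may perturb $a$ on $2k$ coordinates containing its support. By the Sauer–Shelah lemma, these vectors have at most $n^{2k}(em/2k)^{2k}=n^{2k}e^{o(m)}$ sign patterns.

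Condition on the support of $\sigma$, which has size $(\rho+o(1))m$ with probability $1-o(1)$. By the Chernoff bound, each test fails with probability at most $e^{-m(I(\epsilon)-o(1))}$. A union bound finishes the proof.

**Part (b).** Form $2k$ disjoint groups of $N=\lfloor n/2k\rfloor$ columns. Let $a$ be the indicator vector of one uniformly chosen column from each group, and put $s=\operatorname{sgn}(\Psi a)$. Independently for each $i$, draw $(\sigma_i,\sigma_i')$ as follows:

- $(s_i,0)$ and $(0,-s_i)$, each with probability $\epsilon$;
- $(s_i,s_i)$ and $(-s_i,-s_i)$, each with probability $1/2-\epsilon$.

The pair is always confusable, and $(\Psi,\sigma')$ has the law of $(\Psi,-\sigma)$.

Let $P$ be the law of $(\Psi,\sigma)$, and let $Q$ be the product of the Gaussian law and $\mu_\epsilon$. It suffices to show $\|P-Q\|_{TV}\to0$. Indeed, a decoder never corrects both patterns, so this gives $2\,\mathbb Ep^\star\le1+o(1)$.

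The density $L=dP/dQ$ is the average over $a$ of $\prod_i(1+\beta\sigma_is_i)$, where $\beta=\epsilon/\rho$. Fix $\lambda\in(0,1)$. Split this average according to the set $J$ of groups in which the choice agrees with the true one. Subadditivity of $x^\lambda$, followed by Jensen's inequality over the unchosen columns, gives
$$\mathbb E_PL^\lambda\le\sum_JN^{-\lambda|J|}\big(1+\rho\,\mathbb E\chi(\beta\bar s_J)\big)^m.$$
Here $\bar s_J$ is the conditional mean of $s_1$ given the chosen columns in the groups $J$, and
$$\chi(t)=\tfrac12\big[(1+t)^{1+\lambda}+(1-t)^{1+\lambda}\big]-1.$$

The Taylor series of $\chi$ is even with nonnegative coefficients, so $\chi(\beta\bar s_J)\le\bar s_J^2\chi(\beta)$. Also $\mathbb E\bar s_J^2=\frac2\pi\arcsin(|J|/2k)\le|J|/2k$. Hence
$$\mathbb E_PL^\lambda\le\big(1+N^{-\lambda}e^{m\rho\chi(\beta)/2k}\big)^{2k}.$$
As $\lambda\to0$, $\rho\chi(\beta)/\lambda\to I(\epsilon)$. For a small fixed $\lambda$, the bound is therefore at most $(1+n^{-c})^{2k}\to1$. Thus $\mathbb E_P\ln L\to0$, and Pinsker's inequality applies. ∎

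## Appendix B: Proof of Lemma 5

Choose $\theta\in[0.99,1)$ and $\gamma>0$ with $(1+3\gamma)^2\le\theta(1+\eta)$. In Appendices B and C we write $n$ for $n_1$, and set
$$\kappa=1-\theta,\quad H=\frac\theta{\ln2},\quad n=\Big\lfloor\frac{(1+3\gamma)^2\epsilon^2m}H\Big\rfloor,\quad\delta=\sqrt{\frac{Hn}m}.$$
Thus $\delta\to(1+3\gamma)\epsilon$. Constants depend only on $\eta$, and on $p$ where indicated. We take $\epsilon$ small and then $m$ large.

### A. A planted law

Under $Q$, let $\Psi\in\mathbb R^{m\times n}$ be standard Gaussian, and let $G\in\mathbb R^m$ be independent of it, with i.i.d. Laplace entries of density $\frac12e^{-|t|}$. For a unit vector $a$, define
$$z=\Psi a,\quad s=\operatorname{sgn}z,\quad\tau=G-\delta s,\quad r_i=\operatorname{sgn}(\tau_i)u(z_i),$$
$$S=\|G\|_1-\|\tau\|_1,\quad b=\frac\delta{\kappa n}(I-aa^T)\Psi^Tr,\quad M=\frac{\delta^2\|r\|^2}{\kappa n},$$
$$L_a=e^S(1+M)^{(n-1)/2}e^{-\kappa n\|b\|^2/2}.$$
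The factor $e^S$ biases $G$ towards $s$. The last factor is designed to hide this bias from an observer who does not know $a$.

Given $(z,G)$, the vector $\sqrt{\kappa n}\,b$ is $N(0,MI)$ on $a^\perp$ under $Q$. So $\mathbb E_QL_a=1$. Let $P$ be the law under which $a$ is uniform on the sphere and $(\Psi,G)$ has density $L_a$. It has three properties.

1. Given $a$, the vector $z$ is standard Gaussian and $\tau$ is i.i.d. Laplace, independent of $z$. Given these, $\sqrt{\kappa n}\,b$ is centered Gaussian with covariance at most $I$.

2. The law of $(\Psi,a,\tau)$ is invariant under $\tau\to-\tau$. So with $G'=\tau-\delta s$, the pair $(\Psi,G')$ has the law of $(\Psi,-G)$.

3. The density of $\Psi$ with respect to the Gaussian law has second moment at most $2$.

To prove property 3, fix $a$ and $z$ and take independent copies $r,\tilde r$. Gaussian integration bounds the second moment by the mean of
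$$\Big[1-\Big(\frac{\delta^2\langle r,\tilde r\rangle}{\kappa n(1+M)}\Big)^2\Big]^{-(n-1)/2}\le e^{Cn\langle r,\tilde r\rangle^2/m^2}.$$
The inequality uses that $M$ is bounded. Since $\langle r,\tilde r\rangle$ is a Rademacher sum with bounded weights and $n/m$ is small, the mean is at most $2$.

Let $P^-$ be the same construction on the first $m-1$ rows, with unchanged $n$ and $\delta$. Put $\zeta=a-b$.

**Lemma 6.** *Under $P^-$, draw $a'$ independently from the posterior of $a$ given $(\Psi,G)$, and define $\zeta'$ from $a'$. For every $p<\infty$,*
$$\limsup_{m\to\infty}\|\langle\zeta,\zeta'\rangle\|_{L^p}\le C\delta^{1/8}.$$

*Proof.* See Appendix C.

### B. The conditional law of one coordinate

Let $P'$ be the product of $P^-$ with an independent last row $(\psi,G_m)$ distributed as under $Q$. In this subsection $b$ and $\zeta$ refer to the first $m-1$ rows, and $\mathbb E_*$ averages $a$ over its posterior given those rows.

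Write $dP/dP'=e^\Delta$. Expanding the square in $L_a$ gives
$$\Delta=|G_m|-|\tau_m|-\delta r_m\langle\psi,b\rangle+O(\delta^2Z),\qquad Z=1+|\langle\psi,b\rangle|+\frac{\|\psi\|^2}n.$$
By property 1, $\mathbb E_{P'}e^{cZ}\le C$. We always have $|\Delta|\le C\delta Z$. When $|G_m|>\delta$, identity (3) gives
$$\Delta=\delta\operatorname{sgn}(G_m)f_a+O(\delta^2Z),\qquad f_a=u(\langle\psi,a\rangle)\langle\psi,\zeta\rangle-u'(\langle\psi,a\rangle).$$

Let $E_m$ be the total variation distance between the Laplace law and the conditional law, under $P$, of $G_m$ given $(\Psi,G_1,\dots,G_{m-1})$. The conditional density is proportional to $e^{-|G_m|}\mathbb E_*e^\Delta$. The interval $[-\delta,\delta]$ has Laplace mass at most $\delta$. Therefore
$$E_m\le\int\big|\mathbb E_*e^\Delta-1\big|\,\tfrac12e^{-|G_m|}dG_m\le\delta|\mathbb E_*f_a|+C\delta^2\,\mathbb E_*\big[Z^2e^{C\delta Z}\big].$$

Since $\langle a,\zeta\rangle=1$, we can write
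$$\mathbb E_*f_a=\langle\psi,V\rangle-\operatorname{div}V,\qquad V(\psi)=\mathbb E_*[u(\langle\psi,a\rangle)\zeta].$$
By (3), both $\|V\|^2$ and $\|\nabla V\|_F^2$ are at most $C\,\mathbb E_*|\langle\zeta,\zeta'\rangle|$.

Lemmas 4 and 6 now give $\|E_m\|_{L^p(P')}\le C_p\delta^{1+1/16}$ for small $\delta$. We pass to $P$ by Cauchy–Schwarz, using $\|e^\Delta\|_{L^2(P')}\le C$. Markov's inequality with a large fixed $p$ yields
$$P\{E_m>\gamma\epsilon\}\le\epsilon^{22}. \tag{6}$$
By exchangeability, the same bound holds for every coordinate.

### C. The coupling

Given $\Psi$, resample the coordinates of $G$ once each, in order, from their conditional laws given the other coordinates. Do this by applying the conditional quantile functions to fresh independent uniform variables $U_1,\dots,U_m$. Every step preserves the law of $G$.

Let $F_0$ be the Laplace distribution function. After step $i$, the distance $|F_0(G_i)-U_i|$ is at most the corresponding total variation distance. By (6), we obtain a coupling of $G$ with a uniform vector $U$, independent of $\Psi$, in which
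$$|F_0(G_i)-U_i|\le\gamma\epsilon \tag{7}$$
fails for at most $\epsilon^{22}m$ indices on average.

By property 2, $G'$ has such a coupling with a uniform vector $U'$. Given $\Psi$, glue both couplings to the joint law of $(a,G,G')$.

Set $\sigma_i=\operatorname{sgn}(U_i-\frac12)$ if $|U_i-\frac12|>\epsilon/2$, and $\sigma_i=0$ otherwise. Define $\sigma'$ from $U'$ in the same way. Given $\Psi$, each pattern has exactly the law $\mu_\epsilon$.

Suppose (7) and its analogue for $G'$ hold at $i$. If $s_i\tau_i\ge0$, then $s_iG_i\ge\delta$. For small $\epsilon$ we have $1-e^{-\delta}>(1+2\gamma)\epsilon$, so $\sigma_i=s_i$. If $s_i\tau_i<0$, then $s_iG_i'<-\delta$, so $\sigma_i'=-s_i$. In both cases (5) holds at $i$.

By Markov's inequality and property 1, the event in Lemma 5 has $P$-probability at least $7/8$. Let $\mathcal G$ be the set of matrices for which its conditional probability is at least $3/4$. Then $P(\mathcal G)\ge1/2$. Property 3 and Cauchy–Schwarz give $Q(\mathcal G)\ge1/8$. ∎

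## Appendix C: Proof of Lemma 6

Sums now run over $m-1$ rows, and $(m-1)\delta^2=nH+O(1)$. Quantities defined from $a'$ carry a prime. Derivatives of $R$ are written with a dot.

### A. Correlations

Fix $a,a'$ with $q=\langle a,a'\rangle\in(-1,1)$, and put $\bar q=\sqrt{1-q^2}$. The unit vectors
$$e=(a'-qa)/\bar q,\qquad e'=(a-qa')/\bar q$$
satisfy $\langle e,e'\rangle=-q$. For a single Gaussian row $\psi$, let $z,z',y,y'$ be its inner products with $a,a',e,e'$. Define
$$R(q)=H\,\mathbb Eu(z)u(z')=H\sum_k\frac{c_k^2}kq^{k-1},$$
$$\Lambda=R+q\dot R,\qquad D=1-qR+\bar q^2\dot R.$$
Hermite expansion and Gaussian integration by parts give
$$\begin{aligned}H\,\mathbb E[ss']&=q\Lambda,& H\,\mathbb E[s'u(z)y]&=\bar q\Lambda,\\ H\,\mathbb E[u(z)^2y^2]&=\theta,& H\,\mathbb E[u(z)u(z')yy']&=D-1.\end{aligned} \tag{8}$$
In particular $D\ge\kappa$, by Cauchy–Schwarz.

The function $R$ is an even power series with nonnegative coefficients. It has $R(0)=2H/\pi>0.9$, $R(1)=\theta$ and $\dot R(1)=H-\theta<1/2$. Hence $R(q)=q$ has a unique solution $q_*\in(0.9,1)$.

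Put
$$\lambda=\frac{1-R^2}{1-q^2},\qquad A=\frac{\Lambda(q-R)}D.$$
Let $t=(\lambda+2)/(2\lambda+1)$ for $q\ge0$, and $t=2$ for $q<0$. Define
$$F(q)=-\tfrac12\ln\lambda+H(1-t)^2+At^2.$$
We claim that
$$F(q)\le-c(q-q_*)^2\quad\text{on }(-1,1). \tag{9}$$

The function $(R/\theta)^2$ is a power series in $q^2$ with nonnegative coefficients that sum to one. Therefore $\lambda\ge1-(2/(\pi\ln2))^2>0.15$. Also $H<3/2$.

*Case $q<0$.* Here $\Lambda\ge R$ and $D\le1+|q|R$. So $A\le-R^2\le-0.81$, and
$$F\le0.95+1.5-3.24<0.$$

*Case $q\ge0$.* Put $w=q/R$ and $p=\dot R\le1/2$. The identity $(q+R)(1-qR)=q(1-R^2)+R(1-q^2)$ gives
$$A=(\lambda-1)\Big/\Big(1+\frac{w\lambda+p}{1+wp}\Big).$$
Convexity of $R^2$ as a function of $q^2$ gives $p\le w\lambda$. Moreover $\lambda\le1$ exactly when $w\le1$. It follows that $p^2\le\lambda$ in all cases, so the inner fraction is increasing in $w$.

If $\lambda\le1$, that fraction is at most $(\lambda+p)/(1+p)\le(2\lambda+1)/3$. If $\lambda\ge1$, both inequalities are reversed. In either case $A\le3(\lambda-1)/(2\lambda+4)$. Substituting this bound and $H<3/2$, we get
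$$2F\le\varphi(\lambda):=-\ln\lambda+\frac{3(\lambda-1)}{2\lambda+1},\qquad\frac{d\varphi}{d\lambda}=-\frac{(4\lambda-1)(\lambda-1)}{\lambda(2\lambda+1)^2}.$$
Since $\varphi(0.15)<0=\varphi(1)$, we have $\varphi\le-c\min\{(\lambda-1)^2,1\}$ on $[0.15,\infty)$. Finally,
$$|\lambda-1|\ge0.9|q-R|\ge0.45|q-q_*|.$$
This proves (9).

### B. The second moment

Let $T=\{|S-nH/2|\le\delta n\}$, and define $T'$ from $a'$. Under $P^-$, the terms of $S$ are i.i.d., with mean $\delta+e^{-\delta}-1=\delta^2/2+O(\delta^3)$. So $P^-(T)\to1$.

We estimate $\mathbb E_Q[L_aL_{a'}1_{T\cap T'}]$. Write $b=xe+b_\perp$ and $b'=x'e'+b'_\perp$, where $b_\perp$ and $b'_\perp$ are orthogonal to $a$ and $a'$.

**The orthogonal components.** Let $\mathbf M$ be $\delta^2/(\kappa n)$ times the Gram matrix of $(r,r')$. Its mean is $\mathbf M_0+O(\delta)$, where
$$I+\mathbf M_0=\frac1\kappa\begin{pmatrix}1&R\\R&1\end{pmatrix}.$$
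By Hoeffding's inequality, $\|\mathbf M-\mathbf M_0\|>\sqrt\delta$ has $Q$-probability at most $Ce^{-c\delta m}$. On $T\cap T'$ we have $L_aL_{a'}\le e^{Cn}$. This event therefore contributes at most $e^{-n}$, and we exclude it from now on.

Given $(\Psi a,\Psi a',G)$, the $n-2$ coordinate pairs of $\sqrt{\kappa n}(b_\perp,b'_\perp)$ are i.i.d. $N(0,\mathbf M)$. Integrating them out gives $\det(I+\mathbf M)^{-(n-2)/2}$. Together with the two normalizing factors, this equals
$$(1-R^2)^{-n/2}e^{O(\sqrt\delta n)}.$$
The tilted law of each pair has covariance $I-(I+\mathbf M)^{-1}$. By Bernstein's inequality, restricting to the event
$$\big|\langle b_\perp,b'_\perp\rangle-R/(1-R^2)\big|>\delta^{1/8} \tag{10}$$
gains a factor $Ce^{-c\delta^{1/4}n}$.

**The remaining components.** Put $x_0=t\bar q\Lambda/D$. On $T$ we use
$$S\le tS+(1-t)nH/2+\delta n,$$
$$-x^2=x_0^2-2x_0x-(x-x_0)^2,$$
and on $T'$ we use the primed versions.

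After dropping the two negative squares, the expectation factorizes over rows. With $\xi=|G_i|-|\tau_i|$, each row contributes $\mathbb Ee^Y$, where
$$Y=t(\xi+\xi')-\delta x_0(r_iy+r_i'y').$$
We have $\mathbb E\xi=-\delta^2/2+O(\delta^3)$ and $\mathbb E[r_iy]=0$. Outside the event $|G_i|\le\delta$, we have $\xi=\delta s\operatorname{sgn}G_i$ and $\operatorname{sgn}\tau_i=\operatorname{sgn}G_i$. Taylor expansion and (8) give
$$\frac{m-1}n\ln\mathbb Ee^Y=-tH+t^2(H+q\Lambda)-2tx_0\bar q\Lambda+x_0^2(D-\kappa)+O(\delta).$$
Now add the constant terms $(1-t)H+\kappa x_0^2$. Since $qD-\bar q^2\Lambda=q-R$, the total is $H(1-t)^2+At^2+O(\delta)$.

Combining the two parts, uniformly in $q$,
$$\mathbb E_Q[L_aL_{a'}1_{T\cap T'}]\le(1-q^2)^{-n/2}e^{nF(q)+C\sqrt\delta n}+e^{-n}. \tag{11}$$
The dropped squares show that the first term also gains a factor $e^{-c\delta^{1/4}n}$ on the event
$$\max\{|x-x_0|,|x'-x_0|\}>\delta^{1/8}. \tag{12}$$

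### C. The overlap

For independent uniform $a,a'$, the density of $q$ is at most $\sqrt n(1-q^2)^{(n-3)/2}$. Since $F\le\frac12\ln(1-q^2)+C$, we have $(1-q^2)^{-3/2}e^{nF}\le Ce^{(n-3)F}$.

Let $\mathcal E$ be the union of (10), (12) and $\{|q-q_*|>\delta^{1/8}\}$. By (9) and (11),
$$\mathbb E_{a,a'}\mathbb E_Q[L_aL_{a'}1_{\mathcal E\cap T\cap T'}]\le e^{-c\delta^{1/4}n}.$$
Let $L=\mathbb E_aL_a$. In the setting of the lemma, $(\Psi,G,a,a')$ has density $L_aL_{a'}/L$, and $P^-\{L<e^{-\sqrt\delta n}\}\le e^{-\sqrt\delta n}$. Hence
$$P^-(\mathcal E)\le o(1)+e^{-\sqrt\delta n}+e^{\sqrt\delta n-c\delta^{1/4}n}\to0.$$

Finally,
$$\langle\zeta,\zeta'\rangle=q-\bar q(x+x')-qxx'+\langle b_\perp,b'_\perp\rangle.$$
At $q=q_*$ we have $R=q$, $t=1$ and $x_0=q/\bar q$. Substituting $x=x'=x_0$ and $\langle b_\perp,b'_\perp\rangle=R/(1-R^2)$ gives
$$q-2q-\frac{q^3}{1-q^2}+\frac q{1-q^2}=0.$$
All these functions of $q$ are Lipschitz near $q_*$. Thus $|\langle\zeta,\zeta'\rangle|\le C\delta^{1/8}$ outside $\mathcal E$. By property 1, $\|\zeta\|$ has bounded moments of every order, so the contribution of $\mathcal E$ to the $L^p$ norm tends to zero. ∎

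## References

[1] H. Zhang, Y. Liu and H. Lei, "On the phase transition of corrupted sensing," arXiv:1705.07539, 2017.

[2] R. Foygel and L. Mackey, "Corrupted sensing: Novel guarantees for separating structured signals," *IEEE Trans. Inf. Theory*, 2014.

[3] Z. Sun, W. Cui and Y. Liu, "Phase transitions in recovery of structured signals from corrupted measurements," arXiv:2101.00599, 2021.

[4] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[5] J. Wright and Y. Ma, "Dense error correction via $\ell_1$-minimization," *IEEE Trans. Inf. Theory*, 2010.

[6] D. L. Donoho, "High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension," *Discrete Comput. Geom.*, 2006.

[7] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci. USA*, 2005.

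[8] D. Stotz, E. Riegler, E. Agustsson and H. Bölcskei, "Almost lossless analog signal separation and probabilistic uncertainty relations," *IEEE Trans. Inf. Theory*, 2017.

[9] I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty and A. Pensia, "Information-computation tradeoffs for noiseless linear regression with oblivious contamination," 2025.

[10] C. Dwork, F. McSherry and K. Talwar, "The price of privacy and the limits of LP decoding," *Proc. STOC*, 2007.

[11] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia and D. Xie, "Robust regression with adaptive contamination in response: Optimal rates and computational barriers," arXiv:2604.04228, 2026.

[12] A. Moitra, W. Perry and A. S. Wein, "How robust are reconstruction thresholds for community detection?" *Proc. STOC*, 2016.

[13] I. Novik, "A tale of centrally symmetric polytopes and spheres," in *Recent Trends in Algebraic Combinatorics*, Springer, 2019.

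[14] K. Adiprasito, "Combinatorial Lefschetz theorems beyond positivity," arXiv:1812.10454, 2018.

[15] S. A. Papadakis and V. Petrotou, "The characteristic 2 anisotropicity of simplicial spheres," arXiv:2012.09815, 2020.

[16] K. Karu and E. Xiao, "On the anisotropy theorem of Papadakis and Petrotou," *Algebraic Combinatorics*, 2023.

[17] F. Rohrer, "Completions of fans," *J. Geom.*, 2011.

[18] P. J. Rousseeuw and M. Hubert, "Regression depth," *J. Amer. Statist. Assoc.*, 1999.

[19] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," *Proc. FOCS*, 2008.

[20] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, 2006.

[21] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.

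[22] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.
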